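# TIE-BREAKING AND THE RESIDUAL RATE OF THE VISCOSITY METHOD FOR SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

*The viscosity process of Eslamian and Nourouzi for ⋆-nonexpansive set-valued mappings with a common fixed point converges strongly, whichever nearest points are selected. We show that for two or more mappings on an infinite-dimensional Hilbert space it has no uniform residual rate, even with constant weights. This holds for every deterministic selection rule whose processors see only the current iterate and their own mapping near it, and store and exchange a prescribed finite number of bits per step. Only one mapping has to be set-valued, with at most two values. In contrast, for a self-adjoint operator and suitable steps of order $1/n$, the optimal rate $N^{-1/2}$ is attained by storing one vector per mapping. A fair coin also attains it, in root mean square, if there are at most two nearest points. With three nearest points, uniform random selection has no uniform rate.*

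**Keywords:** Viscosity method, ⋆-nonexpansive set-valued mapping, Selection rule, Asymptotic regularity, Concentration of measure.

**MSC2020:** 47H09, 47H04, 47J26

## 1. Introduction

Consider a real Hilbert space $H$, a bounded self-adjoint operator $A\ge\overline\gamma I$ with $\overline\gamma>0$, a contraction $f$ with constant $b\in(0,1)$, and a number $0<\gamma<\overline\gamma/b$. The variational inequality
$$\langle (A-\gamma f)x^\star,x-x^\star\rangle\ge0,\qquad(x\in\mathcal F),\tag{1.1}$$
describes the minimizer of $\frac12\langle Ax,x\rangle-h(x)$ over a closed convex set $\mathcal F$ when $h'=\gamma f$. Marino and Xu [1] solved it iteratively when $\mathcal F$ is the fixed point set of a nonexpansive mapping.

Eslamian and Nourouzi [2] treated the common fixed point set $\mathcal F\neq\emptyset$ of compact-valued mappings $T_1,\dots,T_m$. Write $P_T(x)$ for the set of points of $Tx$ nearest to $x$. With constant weights $b_0,\dots,b_m>0$ of sum one, their process is
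$$\begin{cases}y_n=b_0x_n+b_1z_{n,1}+\dots+b_mz_{n,m},\qquad z_{n,i}\in P_{T_i}(x_n),\\ x_{n+1}=a_n\gamma f(x_n)+(I-a_nA)y_n.\end{cases}\tag{1.2}$$
If the mappings are ⋆-nonexpansive, $a_n\to0$ and $\sum a_n=\infty$, then $x_n\to x^\star$ for every choice of the $z_{n,i}$ [2, Corollary 1]. In particular, the residual
$$r_n=\max_i\operatorname{dist}(x_n,T_ix_n)$$
tends to zero. By a *uniform rate* we mean a bound on $r_N$ that tends to zero and depends only on the parameters and on
$$R=\max\{\|x_0-p\|,\ \|\gamma f(p)-Ap\|/\mu\},\qquad \mu=\overline\gamma-\gamma b,\quad p\in\mathcal F.$$

Such rates are well known for single-valued mappings. For one mapping, Sabach and Shtern [3] obtained $O(1/N)$ for the viscosity method, and Lieder [4] found the sharp bound for Halpern's iteration (see [5] for recent extensions). Sipoş [6] obtained uniform rates for each member of a finite family in the parallel Mann algorithm.

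In this paper we ask whether ties between nearest points can be broken so that (1.2) has a uniform rate. Theorem 2.1 gives a negative answer, for $m\ge2$ and $\dim H=\infty$, for all the deterministic rules of Definition 1.2. Its examples depend on the rule and on $N$. Theorem 2.2 shows that a rate returns if a vector may be stored, if a coin decides between at most two points, or if $m=1$. We know of no earlier lower bound covering such a class of selection rules.

We now fix the terminology and the tools. All mappings are defined on the whole of $H$ and have nonempty compact values.

**Definition 1.1.** ([7]) A mapping $T$ is *⋆-nonexpansive* if for all $x,x'\in H$ and $z\in P_T(x)$ there is $z'\in P_T(x')$ with $\|z-z'\|\le\|x-x'\|$.

For example, $Tx=\{F_1x,\dots,F_lx\}$ is ⋆-nonexpansive if the $F_j$ are nonexpansive and $\|x-F_jx\|$ is independent of $j$.

**Definition 1.2.** A *finite-bit rule* selects the points in (1.2) as follows. There are $m$ processors and a shared board, which is initially empty and is never erased.

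- In step $n$, processor $i$ sees $n$, $x_n$, the board, and the germ of $T_i$ at $x_n$. Thus it cannot distinguish mappings that agree on a neighbourhood of $x_n$. It does not evaluate $f$.
- The step has $\ell_n$ rounds. In each round every processor appends one bit, which is a fixed function of what it sees.
- Processor $i$ then returns $z_{n,i}\in P_{T_i}(x_n)$, again a fixed function of what it sees.

The integers $\ell_n\ge0$ may grow arbitrarily fast, but do not depend on the mappings. The functions need not be continuous or measurable, and may be designed with knowledge of the parameters, $x_0$ and the horizon $N$. The rule is *non-communicating* if each processor reads only its own bits.

For instance, choosing the lexicographically first nearest point, the one closest to $x_0$, or the first in a well-ordering of $H$ requires no bits.

**Lemma 1.** ([2, Lemma 2]) *If $\alpha_i\ge0$ and $\sum\alpha_i=1$, then*
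$$\Big\|\sum\alpha_iv_i\Big\|^2=\sum\alpha_i\|v_i\|^2-\sum_{i<j}\alpha_i\alpha_j\|v_i-v_j\|^2.$$

**Lemma 2.** (Gromov and Milman [8]) *Let $\varepsilon,\kappa>0$. For all sufficiently large $D$, every closed subset of $SO(D)$ of normalized Haar measure at least $\kappa$ has an open $\varepsilon$-neighbourhood of measure at least $1-\kappa$. This holds in the Hilbert–Schmidt norm, and hence in the operator norm.*

The next lemma is the rectangle property of communication protocols [9]. It follows by induction on the rounds.

**Lemma 3.** *Fix a finite-bit rule, a step $n$, the current point and the current board. If the families $(T_i)$ and $(T_i')$ produce the same bits in this step, then so does $(T_1,T_2',\dots,T_m')$, and processor 1 returns the same point as for $(T_i)$.*

## 2. Selection rules for the general iterative process

We first construct linear mappings for which one sequence of selections is bad. We then force an arbitrary finite-bit rule to follow that sequence.

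Let $\dim H=\infty$ and $m\ge2$, and put
$$\bar b=b_2+\dots+b_m,\qquad\beta=\frac{10}{b_1}+\frac9{\bar b},\qquad\eta=\frac1{24}.$$
Take $k\ge1$, orthonormal vectors $e_0,\dots,e_{k+1}$, numbers $0<\theta_0\le\dots\le\theta_k\le1/(2\beta)$, and $\lambda\in\{1,\frac13\}$. The value $\lambda=\frac13$ is needed only in Example 2.

Let $\Theta e_j=\theta_je_j$ for $j\le k$, let $\Theta e_{k+1}=\theta_ke_{k+1}$, and let $\Theta=\theta_0I$ on the orthogonal complement of these vectors. Define the skew-adjoint operators
$$G_jx=\langle x,e_j\rangle e_{j+1}-\langle x,e_{j+1}\rangle e_j,\qquad J_+=\sum_{\substack{2\le j\le k\\ j\text{ even}}}\theta_jG_j,\qquad J_-=\sum_{\substack{1\le j\le k\\ j\text{ odd}}}\theta_jG_j,$$
$$S=\frac{J_+-J_-}{2\lambda b_1},\qquad K=\theta_0G_0+\frac{J_++J_-}2.$$
Finally, for $|s|\le1$, set
$$U_s=(1-\theta_0^2)I+S^2+sS,\qquad B=\beta\Theta^2-b_1\theta_0^2I+b_1S^2,\qquad V=I+\frac{K-B}{\bar b}.$$

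**Lemma 4.** *These operators have the following properties.*

(i) *$\|U_s\|,\|V\|\le q:=\sqrt{1-\theta_0^2}$, and $V$ is invertible.*

(ii) *$\|x-U_1x\|=\|x-U_{-1}x\|\ge\|Sx\|$ for all $x$.*

(iii) *$M_\pm:=b_0I+b_1U_{\pm\lambda}+\bar bV=I+\theta_0G_0+J_\pm-\beta\Theta^2$.*

(iv) *If $\|x-e_0-\eta e_k\|\le\eta/4$, then $\|Sx\|>\eta\theta_k/4$.*

*Proof.* The summands of each $J_\pm$ act on mutually orthogonal planes. Hence $\|J_\pm x\|$ and $\|\theta_0G_0x\|$ are at most $\|\Theta x\|$, and
$$\|Sx\|\le\frac{\|\Theta x\|}{\lambda b_1}\le\frac{3\|\Theta x\|}{b_1},\qquad\|Kx\|\le2\|\Theta x\|.$$
In particular $\|S\|\le\frac12$, so $C=(1-\theta_0^2)I+S^2$ satisfies $0\le C\le I$. Therefore
$$U_s^*U_s=C^2-s^2S^2\le C-S^2=q^2I.$$

Since $\theta_0\|x\|\le\|\Theta x\|$, the choice of $\beta$ gives
$$\frac9{\bar b}\Theta^2\le B\le\beta\Theta^2\le\frac{\bar b}2I.$$
Thus $\|Bx\|^2\le\frac{\bar b}2\langle Bx,x\rangle$, and
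$$\begin{aligned}\|Vx\|^2&\le\|x\|^2-\frac2{\bar b}\langle Bx,x\rangle+\frac2{\bar b^2}\big(\|Kx\|^2+\|Bx\|^2\big)\\&\le\|x\|^2-\frac1{\bar b}\langle Bx,x\rangle+\frac8{\bar b^2}\|\Theta x\|^2\le q^2\|x\|^2.\end{aligned}$$
Also $\|V-I\|\le3\theta_k/\bar b<1$. This proves (i).

For (ii), note that $x-U_{\pm1}x=(\theta_0^2I-S^2)x\mp Sx$ is an orthogonal sum. Part (iii) follows by substitution. For (iv), use $Se_0=0$, $\|Se_k\|\ge\theta_k/(2\lambda b_1)$ and $\|S\|\le\theta_k/(\lambda b_1)$. These give $\|Sx\|\ge\eta\theta_k/(4\lambda b_1)$. □

Let $a_n\in(0,1)$ and $a_n\to0$. Define
$$\Lambda_0=0,\qquad\Lambda_{n+1}=(1-a_n)(\Lambda_n+1).$$
Then $\Lambda_n=\sum_{t<n}\prod_{l=t}^{n-1}(1-a_l)$, so $\Lambda_n\le n$ and $\Lambda_n\to\infty$. Call $N$ *admissible* if $\Lambda_N=\max_{n\le N}\Lambda_n$. There are infinitely many admissible $N$. If $\{a_n\}$ is nonincreasing, then $\{\Lambda_n\}$ is increasing by induction, and every $N$ is admissible.

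For signs $s_n\in\{+,-\}$, identified with $\pm1$, consider
$$\xi_0=e_0,\qquad\xi_{n+1}=a_ne_0+(1-a_n)M_{s_n}\xi_n.\tag{2.1}$$

**Lemma 5.** *There are $c,c'>0$, depending only on the weights, such that the following hold for every sufficiently large admissible $N$ and either value of $\lambda$.*

(a) *For a suitable choice of $k$, the $\theta_j$ and the signs, $\|S\xi_N\|>c$.*

(b) *For a suitable choice of $k$ and the $\theta_j$, and with all signs equal to $+$, $\|S\xi_N\|\ge c'N^{-1/2}$.*

*Proof.* Put $\Lambda=\Lambda_N$ and $\theta_0=\eta/\Lambda$. For large $N$ we have $\beta\theta_0\le\eta$. Given unit vectors $w_0,\dots,w_N$, let
$$E_n=\|\xi_n-e_0-\theta_0\Lambda_nw_n\|,$$
so that $E_0=0$. By Lemma 4(iii),
$$\xi_{n+1}-e_0=(1-a_n)\big(M_{s_n}(\xi_n-e_0)+\theta_0e_1-\beta\theta_0^2e_0\big).$$
Since $\|M_\pm\|\le1$ and $\theta_0\Lambda_n\le\eta$, we obtain
$$E_{n+1}\le(1-a_n)\big(E_n+\eta\|M_{s_n}w_n-w_{n+1}\|+\theta_0\|e_1-w_{n+1}\|+\eta\theta_0\big).\tag{2.2}$$

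Call step $n$ a *waiting step* if $s_n=+$ and $w_n=w_{n+1}=e_1$. If $\beta\theta_1^2\le\theta_0$, then $\|M_+e_1-e_1\|\le2\theta_0$. In a waiting step the terms added to $E_n$ in (2.2) then total at most $3\eta\theta_0$.

For (b), take $k=1$, $\theta_1=\sqrt{\theta_0/\beta}$, and only waiting steps. Then $E_N\le3\eta\theta_0\Lambda=3\eta^2\le\eta/4$. The claim follows from Lemma 4(iv) and $\Lambda\le N$.

For (a), let $L=\lceil13\beta/\eta\rceil$ and choose $k$ with $2^kL\le\eta\Lambda<2^{k+1}L$. Put
$$L_j=2^{k-j}L,\qquad\theta_j=\frac\pi{2L_j},\qquad(1\le j\le k).$$
Then $8\beta\theta_k\le\eta$ and $\pi/(\eta\Lambda)\le\theta_1<2\pi/(\eta\Lambda)$. For large $N$ we therefore have $k\ge2$, $\theta_0\le\theta_1$ and $\beta\theta_1^2\le\theta_0$.

Let $\tau=L_1+\dots+L_{k-1}\le\eta\Lambda$. Begin with $N-\tau$ waiting steps, and then run phases $j=1,\dots,k-1$. Phase $j$ has $L_j$ steps and sign $(-1)^j$. During it, $w_n$ runs through
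$$\cos(t\theta_j)e_j+\sin(t\theta_j)e_{j+1},\qquad(t=0,\dots,L_j).$$
Thus $w_N=e_k$.

In phase $j$ we have $J_{s_n}w_n=\theta_jG_jw_n$ and $w_{n+1}=e^{\theta_jG_j}w_n$. Hence
$$\|M_{s_n}w_n-w_{n+1}\|\le\theta_0+\tfrac12\theta_j^2+\beta\theta_{j+1}^2\le\theta_0+5\beta\theta_j^2.$$
So the terms added in (2.2) exceed $3\eta\theta_0$ by at most $5\eta\beta\theta_j^2+2\theta_0$. Moreover,
$$\sum_{j=1}^{k-1}5\beta\theta_j^2L_j=\frac{5\pi\beta}2\sum_{j=1}^{k-1}\theta_j\le8\beta\theta_k\le\eta.$$
It follows that
$$E_N\le3\eta\theta_0\Lambda+\eta^2+2\theta_0\tau\le6\eta^2=\eta/4.$$
Lemma 4(iv) gives (a) with $c=\eta\pi/(8L)$. □

We can now prove the main theorem.

**Theorem 2.1.** *Let $\dim H=\infty$, $\|u\|=1$ and $m\ge2$. Fix positive weights of sum one and a sequence $a_n\in(0,1)$ with $a_n\to0$. There is $c>0$, depending only on the weights, such that the following holds for every sufficiently large admissible $N$.*

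*For every finite-bit rule and every $b\in(0,1)$ there exist*

- *a ⋆-nonexpansive mapping $T_1$ with at most two values at each point and single-valued contractions $T_2,\dots,T_m$, with $\mathcal F=\{0\}$, and*
- *a contraction $f$ with constant $b$ and $\sup_x\|f(x)-u\|\le b$,*

*for which the process (1.2), run by this rule with $A=I$, $\gamma=1$ and $x_0=u$, satisfies*
$$\operatorname{dist}(x_N,T_1x_N)\ge c.$$
*If the rule is non-communicating, one can take $f\equiv u$.*

*Proof.* **Step 1: the model orbit.** Apply Lemma 5(a) with $e_0=u$ and $\lambda=1$. We may assume that $0,\xi_0,\dots,\xi_N$ are distinct. Indeed, replace $V$ by $tV$ in the definition of $M_\pm$. Since $V$ is invertible, $\xi_n$ becomes a vector polynomial in $t$ of degree exactly $n$. The points are therefore distinct for all but finitely many $t$. Choose such a $t<1$ so close to $1$ that still $\|S\xi_N\|>c$, and write $V$ for $tV$.

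All the $\xi_n$ lie in the unit ball. Fix $\rho\in(0,\frac15]$ such that $0,\xi_0,\dots,\xi_N$ have mutual distances at least $5\rho$. Let $0<\varepsilon<\rho$. Further smallness conditions on $\varepsilon$ will involve only $b$ and the data fixed so far.

**Step 2: a symmetry exchanging the two values.** Let $Y\subset u^\perp$ have finite dimension $D>k+2$ and contain $X=\operatorname{span}\{e_1,\dots,e_{k+1}\}$. Let $\mathcal G=SO(Y)$ act as the identity on $Y^\perp$. For $g\in\mathcal G$ put
$$T^gx=\{gU_1g^{-1}x,\ gU_{-1}g^{-1}x\},\qquad V^g=gVg^{-1}.$$
By Lemma 4, $T^g$ is ⋆-nonexpansive. Let $\mathcal G_n$ be the stabilizer of $\xi_n$, which is a copy of $SO(D-1)$ or $SO(D)$. We claim that there is $Q_n\in\mathcal G_n$ with
$$Q_nU_{\pm1}Q_n^{-1}=U_{\mp1}.\tag{2.3}$$

The skew-adjoint operator $S$ vanishes on $X^\perp$, and its range is an orthogonal sum of invariant planes in $X$. In each plane, reflect across a line through the origin containing the component of $\xi_n$. Act as the identity on $\ker S$, except that one direction of $Y\cap X^\perp$ is reversed if this is needed to obtain determinant one. The resulting operator fixes $\xi_n$ and anticommutes with $S$, which proves (2.3).

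**Step 3: forcing the selections.** Let $W=2^{m(\ell_0+\dots+\ell_{N-1})}$. There are at most $NW$ pairs $(n,\omega)$, where $n<N$ and $\omega$ is a bit string of the length of the board at the start of step $n$.

Call $g\in\mathcal G$ *good for $(n,\omega)$* if there are $g',g''\in\mathcal G$ such that:

1. $\|g'-g\|<\varepsilon$, $\|g''-g\|<\varepsilon$ and $g'\xi_n=g''\xi_n$;
2. in step $n$, with board $\omega$, current point $g'\xi_n$ and mappings $(T^{g'},V^{g''},\dots,V^{g''})$, processor 1 returns $g'U_{s_n}\xi_n$.

The set of good $g$ is open, whatever the rule. Put $\kappa=1/(4NW)$ and take $D$ so large that Lemma 2 applies in dimensions $D-1$ and $D$. We show that the good set has measure at least $1-2\kappa$.

Fix a left coset of $\mathcal G_n$, with its invariant probability measure. All its elements send $\xi_n$ to the same point $x$. For $h$ in the coset, run step $n$ with board $\omega$, point $x$ and mappings $(T^h,V^h,\dots,V^h)$. Colour $h$ by the bits produced and by a sign $\sigma$ such that processor 1 returns $hU_\sigma\xi_n$.

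There are at most $2W$ colours. So the closure of some colour class $\Omega$ has measure at least $1/(2W)\ge\kappa$. Right multiplication by $Q_n$ preserves the coset and its measure. By Lemma 2, for every $g$ in the coset outside a set of measure at most $2\kappa$, there are $g'',h\in\Omega$ with
$$\|g''-g\|<\varepsilon,\qquad\|h-gQ_n\|<\varepsilon.$$

*Case 1. The sign of $\Omega$ is $s_n$.* Then $g'=g''$ shows that $g$ is good.

*Case 2. The sign of $\Omega$ is $-s_n$.* Put $g'=hQ_n^{-1}$. Then $\|g'-g\|<\varepsilon$ and $g'\xi_n=x$, and $T^{g'}=T^h$ by (2.3). The elements $h$ and $g''$ produce the same bits. By Lemma 3, on the family $(T^{g'},V^{g''},\dots,V^{g''})$ processor 1 returns
$$hU_{-s_n}\xi_n=g'Q_nU_{-s_n}\xi_n=g'U_{s_n}\xi_n.$$
So $g$ is good in this case too.

Integrating over the cosets gives the asserted measure. Since $2\kappa NW<1$, some $g$ is good for all pairs $(n,\omega)$. Fix this $g$.

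Starting from the empty board $\omega_0$, choose witnesses $g_n',g_n''$ for $(n,\omega_n)$, and let $\omega_{n+1}$ be the board produced by the run in condition 2. Put $g_N'=g_N''=g$ and
$$x_n=g_n'\xi_n=g_n''\xi_n,\qquad(0\le n\le N).$$
Then $x_0=u$ and $\|x_n-g\xi_n\|<\varepsilon$.

**Step 4: assembling fixed mappings.** For $0\le n\le N$ define
$$\varphi_n(x)=\max\big\{0,\min\{1,\,2-\|x-g\xi_n\|/\rho\}\big\}.\tag{2.4}$$
These functions are $1/\rho$-Lipschitz. Their supports are disjoint, avoid $0$, and lie in the ball of radius $2$. Moreover, $\varphi_n=1$ near $x_n$.

Write $g_n'=ge^{Z_n}$, where $Z_n$ is skew-adjoint on $Y$, zero on $Y^\perp$, and $\|Z_n\|\le2\varepsilon$. Set
$$g'(x)=g\exp\Big(\sum_n\varphi_n(x)Z_n\Big),$$
and define $g''(x)$ from the $g_n''$ in the same way. For skew-adjoint operators, $\|e^Z-e^{Z'}\|\le\|Z-Z'\|$. Hence $g'(\cdot)$ and $g''(\cdot)$ are Lipschitz with constant $\delta=2(N+1)\varepsilon/\rho$. Define
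$$F_\pm x=g'(x)U_{\pm1}g'(x)^{-1}x,\qquad T_1x=\{F_+x,F_-x\},$$
$$T_ix=g''(x)Vg''(x)^{-1}x,\qquad(2\le i\le m).$$

Each of $F_+,F_-,T_2$ has the form $\Psi(x)x$, where $\|\Psi(x)\|\le q$ and $\Psi$ is $2\delta$-Lipschitz and constant outside the ball of radius $2$. Thus
$$\begin{aligned}\|\Psi(x)x-\Psi(y)y\|&\le q\|x-y\|+\|\Psi(x)-\Psi(y)\|\min\{\|x\|,\|y\|\}\\&\le(q+4\delta)\|x-y\|.\end{aligned}$$
For small $\varepsilon$ these mappings are contractions fixing $0$. By Lemma 4(ii), $F_+x$ and $F_-x$ are equidistant from $x$. So $T_1$ is ⋆-nonexpansive and $\mathcal F=\{0\}$. Near $x_n$ we have $T_1=T^{g_n'}$ and $T_i=V^{g_n''}$ for $i\ge2$.

For $n<N$ define the vector $h_n$ by
$$x_{n+1}=a_n(u+h_n)+(1-a_n)\big(b_0x_n+b_1g_n'U_{s_n}\xi_n+\bar b\,g_n''V\xi_n\big).\tag{2.5}$$
Subtracting the image of (2.1) under $g$ gives $\|h_n\|\le2\varepsilon/a_n$. Therefore
$$f(x)=u+\sum_{n<N}\varphi_n(x)h_n$$
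has the required properties for small $\varepsilon$. None of the conditions on $\varepsilon$ involves $D$, so $\varepsilon$ can be fixed before $D$.

By (2.5) and induction, the process run by the rule has iterate $x_n$ and board $\omega_n$ at the start of each step $n\le N$. Finally,
$$\operatorname{dist}(x_N,T_1x_N)=\|\xi_N-U_1\xi_N\|\ge\|S\xi_N\|>c.$$

If the rule is non-communicating, take $f\equiv u$ instead, and add
$$\sum_{n<N}\varphi_n(x)\frac{a_nh_n}{(1-a_n)\bar b}$$
to each $T_ix$ with $i\ge2$. For small $\varepsilon$ these are still contractions fixing $0$. The bits and selections of processor 1 do not change, and (2.5) again describes the process. □

### 2.1. Application

We now show which additional resources restore a rate. The selection in (a) below goes back to Nadler [10]. The proof uses the step estimate of Sabach and Shtern [3], a passage to the individual residuals like that in [6], and a standard synchronous coupling.

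**Theorem 2.2.** *Let $T_1,\dots,T_m$ be ⋆-nonexpansive, let $p\in\mathcal F$, and let $A,f,\gamma,\mu,R$ be as in Section 1. Let $a_n=\alpha/(n+n_0)\in(0,1)$, with $\alpha\mu\ge2$ and $a_0\|A\|\le1$. There is $C$, depending only on $\alpha$, $n_0$, $\|A\|$ and the weights, such that the following hold for all $N\ge1$.*

(a) *If $z_{n+1,i}$ is always a point of $P_{T_i}(x_{n+1})$ nearest to $z_{n,i}$, then $r_N^2\le CR^2/N$.*

(b) *If every $P_{T_i}(x)$ has at most two points and ties are broken by independent fair coins, then $\mathbb E\,r_N^2\le CR^2/N$.*

(c) *If $m=1$, then $r_N^2\le CR^2/N$ for arbitrary selections.*

*Proof.* Since $P_{T_i}(p)=\{p\}$, we have $\|z_{n,i}-p\|\le\|x_n-p\|$. Also $\|I-a_nA\|\le1-a_n\overline\gamma$. Hence
$$\|x_{n+1}-p\|\le(1-\mu a_n)\|x_n-p\|+\mu a_nR,$$
and all $x_n,y_n$ lie within distance $R$ of $p$. For $x,y$ in this ball, $\|\gamma f(x)-Ay\|\le\Gamma:=2\|A\|R$. Thus $x_{n+1}=y_n+d_n$ with $\|d_n\|\le\Gamma a_n$. With $b_*=\min_ib_i$, Lemma 1 gives
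$$b_*^2r_n^2\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+2\Gamma Ra_n.\tag{2.6}$$

Suppose that step $n$ is applied at $x$ and step $n+1$ at $x'$, both in this ball, with selections satisfying $\|z_i-z_i'\|\le\|x-x'\|$. The two results differ by at most
$$(1-\mu a_{n+1})\|x-x'\|+\Gamma(a_n-a_{n+1}).$$
Put $t=n+n_0$ and $\Delta=\max\{2Rn_0,\Gamma\alpha\}$. If $\|x-x'\|\le\Delta/t$, this difference is at most
$$\frac{t-1}{t+1}\cdot\frac\Delta t+\frac\Delta{t(t+1)}=\frac\Delta{t+1}.\tag{2.7}$$
Note also that $\|x_1-x_0\|\le\Delta/n_0$.

(a) Definition 1.1 gives $\|z_{n+1,i}-z_{n,i}\|\le\|x_{n+1}-x_n\|$. By (2.7) and induction, $\|x_{n+1}-x_n\|\le\Delta/(n+n_0)$. Then (2.6) yields $b_*^2r_n^2\le4R\Delta/(n+n_0)$.

(b) List each of $P_{T_i}(x)$ and $P_{T_i}(x')$ with two entries, repeating the point of a singleton. Join entries of the two lists if their distance is at most $\|x-x'\|$. This bipartite graph has two vertices on each side and no isolated vertex, so it has a perfect matching. The two uniform selections can therefore be coupled to lie within $\|x-x'\|$ of each other.

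Use these couplings independently for each $i$. By (2.7) and induction, the finitely supported laws of $x_n$ and $x_{n+1}$ have a coupling in which the two points are always within $\Delta/(n+n_0)$. Hence
$$\mathbb E\|x_n-p\|^2-\mathbb E\|x_{n+1}-p\|^2\le\frac{2R\Delta}{n+n_0}.$$
Taking expectations in (2.6) proves (b).

(c) Choose $z'\in P_{T_1}(x_{n+1})$ with $\|z'-z_{n,1}\|\le\|x_{n+1}-x_n\|$. Put $v=x_n-z_{n,1}$ and $w=x_{n+1}-z'$, so that $\|v\|=r_n$ and $\|w\|=r_{n+1}$. Squaring the inequality gives
$$\|w-v\|^2\le2\langle w-v,\,d_n-b_1v\rangle.$$
Therefore
$$b_1(r_{n+1}^2-r_n^2)\le2\langle w-v,d_n\rangle-b_0\|w-v\|^2\le\Gamma^2a_n^2/b_0.$$
It follows that $r_N^2\le r_n^2+O(R^2/N)$ for $N/2\le n\le N$. By (2.6), the sum of $r_n^2$ over these $n$ is $O(R^2)$. Averaging proves (c). □

For $b=\frac12$ and $a_n=4/(n+5)$, the examples of Theorem 2.1 satisfy the hypotheses of (a) and (b) with $R\le3$. So the two theorems separate these kinds of rules on the same class of problems.

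We close with two examples showing the limits of Theorem 2.2. In both, $\dim H=\infty$, $m\ge2$, $A=I$, $\gamma=1$, the sequence $\{a_n\}$ decreases to zero, and $N$ is large.

**Example 1.** Take the operators of Lemma 5(b) with $\lambda=1$. Let $T_1=U_1$, $T_2=\dots=T_m=V$ and $f\equiv x_0=e_0$. There are no ties, and $r_N\ge\|S\xi_N\|\ge c'N^{-1/2}$. So for $m\ge2$ no selection rule of any kind improves the order in Theorem 2.2(a) and (b).

**Example 2.** Uniform random selection has no uniform rate when three nearest points are allowed. Take the operators and signs of Lemma 5(a) with $\lambda=\frac13$. Work in the real Hilbert space $H\oplus\mathbb C$, with $f\equiv x_0=(e_0,1)$. The numbers
$$t_0=1,\qquad t_{n+1}=a_n+(1-a_n)b_0t_n$$
are positive and, by induction, strictly decreasing. Choose $\rho>0$ so that $0,t_0,\dots,t_N$ are at least $5\rho$ apart, and define $\varphi_n$ on $\mathbb C$ as in (2.4), with centre $t_n$. For $\sigma=\pm1$ put $\psi_\sigma=\varepsilon\sum_{n<N,\ s_n=\sigma}\varphi_n$, and define
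$$T_1(x,\zeta)=\bigcup_{\sigma=\pm1}\Big\{(U_\sigma x,0),\ \big(U_\sigma x,(1-e^{\mathrm i\psi_\sigma(\zeta)})\zeta\big)\Big\},\qquad T_j(x,\zeta)=(Vx,0)\quad(j\ge2).$$

For small $\varepsilon>0$ all four branches of $T_1$ are contractions fixing $0$, and their values are equidistant from $(x,\zeta)$. Thus $T_1$ is ⋆-nonexpansive and $\mathcal F=\{0\}$. Since $\psi_1\psi_{-1}=0$, it has at most three values.

Write the iterates as $(v_n,\zeta_n)$. For all selections, $|\zeta_n|\le1$ and $|\zeta_n-t_n|\le n\varepsilon$. If $N\varepsilon<\rho$, then for $n<N$ we have $\zeta_n\ne0$, $\psi_{s_n}(\zeta_n)=\varepsilon$ and $\psi_{-s_n}(\zeta_n)=0$.

If $Sv_n\neq0$, there are two values with sign $s_n$ and one with sign $-s_n$. The first component of a uniformly chosen value then has conditional mean $U_{s_n/3}v_n$. The same formula holds if $Sv_n=0$. Hence $\mathbb Ev_n$ satisfies (2.1), and
$$\mathbb E\,r_N\ge\mathbb E\|Sv_N\|\ge\|S\xi_N\|>c.$$

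**Remark 2.3.** The dimension in Theorem 2.1 cannot be bounded in advance. In a known ball of $\mathbb R^d$, storing $z_{n,i}$ to accuracy $n^{-2}$ takes $O(d\log n)$ bits. Using this approximation in Theorem 2.2(a) adds only $O(n^{-2})$ to (2.7), so the rate survives. We do not know whether some non-uniform randomized rule without vector memory has a uniform rate for mappings with three or more values.
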